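# Sharp summability conditions on the inertial parameters of Bregman resolvent algorithms in Banach spaces, with and without renorming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial Bregman resolvent iteration for a sequence of maximal monotone operators with a common zero in a smooth, strictly convex, reflexive Banach space. No shrinking projection, relaxation or online safeguard is used. The inertial parameters $\theta_n$ are called stable if every orbit is bounded. For nonincreasing $\theta_n\to0$ we prove three exact criteria.

Stability in all $p$-uniformly convex, uniformly smooth spaces is equivalent to $\sum\theta_n^q<\infty$, where $1/p+1/q=1$. In any space that is not superreflexive it is equivalent to $\sum\theta_n<\infty$. Finally, every uniformly convex and uniformly smooth space can be renormed to make the parameters stable if and only if $\sum\theta_n^r<\infty$ for all $r>1$.

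The divergent orbits consist of Bregman projections onto varying hyperplanes. As an application we obtain a method for split variational inclusions, with prescribed nonsummable inertia, whose weak cluster points are solutions.

**Keywords:** Bregman distance, inertial algorithm, split inclusion problem, renorming, superreflexive spaces

**MSC 2020:** 47J25, 65J15, 46B03, 46B20

## 1 Introduction

Let $E$ be a real, smooth, strictly convex and reflexive Banach space, and let $1<p,q<\infty$ with $1/p+1/q=1$. Write $J=J_p^E$ for the generalized duality mapping and $J^*=J_q^{E^*}$ for its inverse. This article concerns the inertial step

$$w_n=J^*\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})\big). \tag{1}$$

We ask which parameters $\theta_n$, fixed in advance, can safely precede a resolvent step.

In a Hilbert space, Alvarez and Attouch [2] proved weak convergence of the inertial proximal method for nondecreasing $\theta_n\ge0$ with $\sup\theta_n<1/3$. Attouch and Cabot [3] treated more general parameters.

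In Banach spaces the step is usually protected by a further device. Tang [4] cuts $\theta_n$ down during the run, so that the inertial displacements are summable. Ngwepe, Jolaoso, Aphane and Adiele [1] use (1) for split variational inclusion and fixed point problems in $p$-uniformly convex, uniformly smooth spaces. They allow any bounded $\theta_n$, but each iteration ends with a projection onto the intersection of all half-spaces generated so far. They propose reflexive spaces as the next setting to study.

Another approach assumes that the Bregman distance is symmetric up to a constant factor, as in the inertial method of Mukkamala et al. [5]. Conditions of this kind were studied by Kindermann [6] and, for greedy algorithms, by Ganichev and Kalton [7]. Since the user may choose the norm, one could also hope to improve it, as in Pisier's renorming theorem [8], until it tolerates substantial inertia.

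We determine what survives without such devices. Call $\{\theta_n\}$ *stable* if every orbit of Algorithm 3.1 below is bounded. That algorithm applies to (1) the resolvents of a sequence of maximal monotone operators with a common zero. For nonincreasing $\theta_n\to0$, our results are as follows.

- (i) A single modulus $\mu$ of the norm governs stability. The condition $\sum\mu(\kappa\theta_n)<\infty$ is sufficient, where $\kappa$ depends only on $p$. The condition $\sum\mu(\theta_n/50)<\infty$ is necessary (Theorems 3.2 and 3.3).
- (ii) Stability in all $p$-uniformly convex, uniformly smooth spaces holds exactly when $\sum\theta_n^q<\infty$. In a space that is not superreflexive it holds exactly when $\sum\theta_n<\infty$ (Theorem 3.4).
- (iii) For every $r>1$ there is a uniformly convex and uniformly smooth space on which, under *every* equivalent smooth and strictly convex norm, stability forces $\sum\theta_n^r<\infty$. Hence the parameters that can always be made stable by renorming such a space are exactly those in $\bigcap_{r>1}\ell_r$ (Theorems 4.3 and 4.4).

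The main result is (iii). It shows that $\theta_n=1/n$ can be used in every superreflexive space after renorming, and that no slower power of $n$ can. Its proof borrows three ideas: the change of root behind the Pytlik–Szwarc representations of free groups [9], Calderón products of lattices [10], and Maurey's sampling argument [11]. A superreflexive space with a different pathology, a sphere that does not embed uniformly into Hilbert space, was recently constructed in [12]. We do not use it.

Section 2 collects the tools. Section 3 proves (i) and (ii) and treats the split problem. Section 4 proves (iii). Sections 5–7 contain examples, a discussion and the conclusion.

## 2 Preliminaries

The Bregman distances on $E$ and $E^*$ are

$$\Delta_p(x,x')=\frac{\|x\|^p}{p}-\langle Jx',x\rangle+\frac{\|x'\|^p}{q},\qquad D(y',y)=\frac{\|y'\|^q}{q}-\langle y',J^*y\rangle+\frac{\|y\|^q}{p}.$$

Thus $D(Jx',Jx)=\Delta_p(x,x')$, and

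$$D(u,w)=D(u,v)+D(v,w)+\langle u-v,J^*v-J^*w\rangle. \tag{2}$$

The resolvent of a maximal monotone operator $B$ is $\mathrm{Res}_p^B=(J+B)^{-1}J$. If $B$ is the normal cone of a nonempty closed convex set $H$, this is the Bregman projection $\Pi_H$.

Write $\rho_X$ for the modulus of smoothness of $X$. For $p\ge2$, the space $E$ is $p$-uniformly convex if and only if $\rho_{E^*}(t)=O(t^q)$. Call a class of spaces *equi-smooth* if $\sup_X\rho_X(t)=o(t)$ as $t\to0$.

A *James system of length $m$* in $X$ consists of $x_1,\dots,x_m$ and $f_1,\dots,f_m$ in the unit balls of $X$ and $X^*$, with $f_i(x_j)=1/2$ for $i\le j$ and $f_i(x_j)=0$ for $i>j$.

**Lemma 2.1.** [8, 13, 14, 15]

- (a) *A Banach space is superreflexive if and only if its James systems have bounded length. Uniformly smooth spaces are superreflexive, and superreflexivity passes to duals and to isomorphic spaces.*
- (b) *A space that is not superreflexive contains unit vectors $u,v$ with both $\|u\pm v\|$ arbitrarily close to $2$.*
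- (c) *The subspaces, quotients, $\ell_4$-sums and Bochner $L_4$-spaces formed from an equi-smooth class form an equi-smooth class.*
- (d) *A superreflexive space has an equivalent norm that is uniformly smooth and $p$-uniformly convex for some $p\ge2$.*

For (d), take the $p_0$-uniformly convex norm and the uniformly smooth norm given by [8]. Complexify both and interpolate with parameter $1/2$. By [15] and duality, the result is $2p_0$-uniformly convex and uniformly smooth.

**Definition 2.2.** The *overshoot modulus* of the norm of $E$ is

$$\mu(t)=\sup\big\{\|y+th\|-\|y-h\|:\ y,h\in E^*,\ \|y\|=1,\ \|h\|\le1,\ \langle h,J^*y\rangle=0\big\},\qquad t\ge0.$$

It does not depend on $p$. For such $y,h$ we have $\|y+sh\|\ge1$ for all real $s$. Hence $\mu$ is convex and nondecreasing, and

$$0\le\mu(t)\le\min\{t,\,2\rho_{E^*}(t)\}. \tag{3}$$

In a Hilbert space, $\mu=0$ on $[0,1]$.

**Lemma 2.3.** *There is $K=K(q)\ge2$ such that, for all $y,y'\in E^*$ and $0\le t\le1/K$,*

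$$D\big(y+t(y-y'),y\big)\le D(y',y)+K\mu(Kt)\|y\|^q. \tag{4}$$

**Proof.** The case $y=0$ is clear, so let $\|y\|=1$. The constants $0<c\le C$ below depend only on $q$.

If $\|y'\|\ge3$, then $D(y',y)\ge c\|y'\|^q$. The left side of (4) is at most $tD(2y-y',y)\le Ct\|y'\|^q$, which settles this case.

Otherwise put $\delta=(y-y')/16=\alpha y+h$, where $\langle h,J^*y\rangle=0$. Then $\|\delta\|\le1/4$, $|\alpha|\le1/4$ and $\|h\|\le1/2$. Let $f(s)=\|y+sh\|-1$. For $|s|\le1$,

$$qD(y+s\delta,y)=\big[\|y+s\delta\|^q-(1+s\alpha)^q\big]+\big[(1+s\alpha)^q-1-qs\alpha\big],$$

and this is comparable to $f(s/(1+s\alpha))+s^2\alpha^2$. So, for $t\le1/16$,

$$D(y',y)\ge D(y-\delta,y)\ge c\big(f(-\tfrac12)+\alpha^2\big),\qquad D(y+16t\delta,y)\le C\big(f(32t)+t^2\alpha^2\big).$$

Convexity and Definition 2.2, applied to $h/2$, give

$$Cf(32t)\le cf(32Ct/c)\le cf(-\tfrac12)+c\mu(64Ct/c).$$

Now (4) follows for large $K$. $\square$

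## 3 Main results

**Algorithm 3.1.** Let $B_n:E\to2^{E^*}$ be maximal monotone operators with a common zero, and let $x_0,x_1\in E$. For $n\ge1$ compute

$$\begin{cases}w_n=J^*\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})\big),\\ x_{n+1}=\mathrm{Res}_p^{B_n}w_n.\end{cases}$$

We call $\{\theta_n\}$ *stable*, for the given norm and $p$, if $\{x_n\}$ is bounded for all such $B_n$, $x_0$ and $x_1$. The choice $B_n=\lambda_nB$ gives the inertial proximal method. Normal cones give inertial projection methods.

**Theorem 3.2.** *Let $\kappa=10K$ and $\theta_n^+=\max\{\theta_n,0\}$. Suppose that $\limsup|\theta_n|<1/\kappa$ and $\sum\mu(\kappa\theta_n^+)<\infty$. Then $\{\theta_n\}$ is stable, and every orbit satisfies $\sum\Delta_p(x_{n+1},x_n)<\infty$.*

**Proof.** After shifting the index, we may assume $|\theta_n|\le1/\kappa\le1/20$. Let $z$ be a common zero, and put

$$y_n=Jx_n,\qquad \varphi_n=\Delta_p(z,x_n),\qquad a_n=\varphi_n-\varphi_{n-1},\qquad d_n=D(y_{n-1},y_n).$$

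Monotonicity gives $\langle(1+\theta_n)y_n-\theta_ny_{n-1}-y_{n+1},x_{n+1}-z\rangle\ge0$. By (2),

$$\langle y_j-y_{n+1},x_{n+1}-z\rangle=\varphi_j-\varphi_{n+1}-D(y_j,y_{n+1}).$$

Therefore

$$a_{n+1}-\theta_na_n\le\theta_nD(y_{n-1},y_{n+1})-(1+\theta_n)d_{n+1}. \tag{5}$$

Let $t=10\theta_n^+$, $u=y_n+t(y_n-y_{n-1})$ and $e=\langle y_n-y_{n-1},x_{n+1}-x_n\rangle$. Again by (2),

$$D(y_{n-1},y_{n+1})=d_n+d_{n+1}+e,\qquad 0\le D(u,y_{n+1})=D(u,y_n)+d_{n+1}-te.$$

Lemma 2.3 now yields $tD(y_{n-1},y_{n+1})\le(1+t)(d_n+d_{n+1})+K\mu(Kt)\|y_n\|^q$. Since $t\le1/2$, inequality (5) becomes

$$a_{n+1}-\theta_na_n\le\tfrac3{20}d_n-\tfrac45d_{n+1}+\tfrac K{10}\mu(\kappa\theta_n^+)\|y_n\|^q. \tag{6}$$

We sum with weights of the type used in [3]. Fix $N$, and set $s_N=1$ and $s_{n-1}=1+\theta_ns_n$. Then $18/19\le s_n\le20/19$ and

$$\sum_{n=1}^Ns_n(a_{n+1}-\theta_na_n)=\varphi_{N+1}-\varphi_1-s_1\theta_1a_1.$$

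Hence (6) gives

$$\varphi_{N+1}+\frac12\sum_{n=1}^Nd_{n+1}\le\varphi_1+|a_1|+d_1+K\sum_{n=1}^N\mu(\kappa\theta_n^+)\|y_n\|^q.$$

We have $\|y_n\|^q\le C(1+\varphi_n)$, with $C$ depending on $p$ and $z$. The discrete Gronwall inequality bounds $\varphi_n$, and both assertions follow. $\square$

**Theorem 3.3.** *Let $\theta_n\ge0$ be nonincreasing, with $\lim\theta_n<1/20$ and $\sum\mu(\theta_n/50)=\infty$. Then Algorithm 3.1 has an orbit with $\|x_n\|\to\infty$ in which each step is the Bregman projection onto a closed subspace of codimension at most one.*

**Proof.** For nonzero $v,v'\in E^*$ put $\chi(v,v')=1-\langle v/\|v\|,J^*(v'/\|v'\|)\rangle\in[0,2]$. If $f(s)=\|y+sh\|$, then

$$\chi(y+sh,\,y+s'h)=\frac{f(s)-f(s')-f'(s')(s-s')}{f(s)}. \tag{7}$$

*Step 1. Prescribing the directions.* Fix $n_0=2^{j_0}\ge512$ with $\theta_{n_0}\le1/20$. Suppose that nonzero vectors $v_n$ are given, constant for $n\le n_0$. Put $\chi_n=\chi(v_n,v_{n+1})$ and $\chi_n'=\chi(v_{n-1},v_{n+1})$, and assume $\chi_n\le1/10$. Define $R_0=R_1=1$ and

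$$R_{n+1}=(1+\theta_n)(1-\chi_n)R_n-\theta_n(1-\chi_n')R_{n-1}.$$

The ratios $\xi_n=R_n/R_{n-1}$ equal $1$ up to $n_0$. Afterwards

$$\xi_{n+1}-1=\frac{\theta_n}{\xi_n}(\xi_n-1)+\frac{\theta_n\chi_n'}{\xi_n}-(1+\theta_n)\chi_n,$$

so $\xi_n\in[3/4,5/4]$ by induction.

Put $x_n=J^*(R_nv_n/\|v_n\|)$. The recursion says that $b_n=Jw_n-Jx_{n+1}$ vanishes at $x_{n+1}$. Thus $x_{n+1}=\Pi_{\ker b_n}w_n$, and $\{x_n\}$ is an orbit of the required kind.

Write $\xi_n-1=G_n-L_n$, where $G_{n_0}=L_{n_0}=0$ and

$$G_{n+1}=\frac{\theta_n}{\xi_n}(G_n+\chi_n'),\qquad L_{n+1}=\frac{\theta_n}{\xi_n}L_n+(1+\theta_n)\chi_n.$$

We have $\theta_n/\xi_n\le1/15$ and $\log\xi_n\ge(\xi_n-1)/\xi_n\ge\frac45G_n-\frac43L_n$. Summing gives

$$\log R_{N+1}\ge\sum_{n=n_0}^N\big(\tfrac12\theta_n\chi_n'-2\chi_n\big). \tag{8}$$

*Step 2. A cycle with a net gain.* Let $0<t\le1/1000$ with $\mu(t)>0$. Choose $y,h$ as in Definition 2.2 such that $f(s)=\|y+sh\|$ satisfies $f(t)-f(-1)\ge\mu(t)/2$. Put $e=f(-1)-1$ and $\sigma=f'(t)\le1$. By convexity,

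$$t\sigma\ge f(t)-1\ge e+\mu(t)/2,\qquad |f'(-\tfrac12)|\le2e.$$

Let the directions run through $y+sh$ for $s=-\frac12,0,t,-\frac12$. By (7), the three values of $\chi_n$ add up to at most $t\sigma+2e\le3t\sigma$. Also by (7), $\chi(y-h/2,y+th)\ge\sigma/3$. If $\theta_n\ge50t$, the cycle therefore contributes at least $(25/3-6)t\sigma\ge\mu(t)$ to (8).

*Step 3. Moving between cycles.* Let $u,v$ be unit vectors with $\|u+v\|\ge1$. The norm is at least $1/3$ on the segment $[u,v]$. Traverse this segment in $L$ equal steps. The numerators in (7) add up to at most $4/L$, because $f'$ is nondecreasing and $|f'|\le2$. Hence $\sum\chi_n\le12/L$ along the segment.

For $j\ge j_0$ let $L=2^{j-2}$ and $t_j=\theta_{2^{j+1}}/50$. The hypotheses give $\mu(t_j)>0$. Among the steps $2^j\le n<2^{j+1}$, use the first $L$ to travel to the start of the cycle for $t_j$. Replacing $(y,h)$ by $(-y,-h)$ if necessary ensures $\|u+v\|\ge1$. Use the remaining steps to run through that cycle $L$ times.

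Throughout, $\chi_n\le1/10$. The $j$th block contributes at least $L\mu(t_j)-24/L$ to (8), and any initial part of a block contributes at least $-1$. By Cauchy condensation, $\sum2^j\mu(t_j)=\infty$. Thus $R_n\to\infty$. $\square$

**Theorem 3.4.** *Let $\{\theta_n\}$ be nonincreasing with limit $0$.*

- (a) *Let $p\ge2$. The sequence is stable for $\Delta_p$ in every $p$-uniformly convex, uniformly smooth space if and only if $\sum\theta_n^q<\infty$.*
- (b) *If $E$ is not superreflexive, the sequence is stable if and only if $\sum\theta_n<\infty$.*

**Proof.** In both cases, sufficiency follows from (3) and Theorem 3.2.

(a) Suppose $\sum\theta_n^q=\infty$. Choose disjoint finite sets $I_j$, $j\ge1$, on which $\theta_n\le1$ and $\sum_{n\in I_j}(2^{-j}\theta_n/50)^q\ge8$. Choose $\psi\in C^2[0,\infty)$ with

$$\psi(0)=\psi'(0)=0,\qquad \psi''>0\text{ on }(0,\infty),\qquad \psi(1)=1,\qquad \psi(2^{-j})\le1/|I_j|.$$

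Let $E^*=\mathbb R^2$ have the unit circle given by $|u|^q+|v|^q=1$ for $uv\ge0$, and by $\psi(|u|)+\psi(|v|)=1$ for $uv\le0$. This curve is symmetric and strictly convex, and its normal is $(q-1)$-Hölder. So $E$ is $p$-uniformly convex and uniformly smooth.

For $0<\delta\le1$, convexity of $\psi$ gives $\|(1,-\delta)\|\le1+\psi(\delta)$. Taking $y=(1,0)$ and $h=(0,\delta)$, we obtain $\mu(t)\ge(t\delta)^q/4-\psi(\delta)$ for $t\le1$. With $\delta=2^{-j}$ this gives $\sum_{n\in I_j}\mu(\theta_n/50)\ge1$. Theorem 3.3 applies.

(b) By Lemma 2.1, there are unit vectors $u_i,v_i\in E^*$ with $\|u_i\pm v_i\|\to2$. Put $y_i(s)=u_i+s(u_i-v_i)$. For $s\ge-1$, the convex functions $\|y_i(s)\|^q/q$ converge to $(1+2s^+)^q/q$. Their derivatives therefore tend to $0$ on $(-1,0)$.

Apply (4) with $y=y_i(-\delta)$ and $y'=y_i(-1)$. Let $i\to\infty$ and then $\delta\downarrow0$. We get $K\mu(Kt)\ge2t$ for $t\le1/K$, and Theorem 3.3 applies. $\square$

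We now return to the problem of [1].

**Corollary 3.5.** *Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth, and let $A:E_1\to E_2$ be bounded and linear. Let $B_1,B_2$ be maximal monotone on $E_1,E_2$, and let $T:E_1\to E_1$ be Bregman relatively nonexpansive. Assume that*

$$\mathrm{Sol}=\{x:\ 0\in B_1x,\ 0\in B_2Ax,\ Tx=x\}\neq\emptyset.$$

*Let $\lambda>0$ and $\sum|\theta_n|^q<\infty$. With $w_n$ given by (1), use the following three steps cyclically:*

$$\begin{aligned}
x_{n+1}&=\mathrm{Res}_p^{\lambda B_1}w_n;\\
x_{n+1}&=\Pi_{H_n}w_n,\quad H_n=\{x:\langle JAw_n-Ju_n,Ax-u_n\rangle\le0\},\quad u_n=\mathrm{Res}_p^{\lambda B_2}Aw_n;\\
x_{n+1}&=\Pi_{H_n}w_n,\quad H_n=\{x:\Delta_p(x,Tw_n)\le\Delta_p(x,w_n)\}.
\end{aligned}$$

*Then $\{x_n\}$ is bounded, $\sum\|x_{n+1}-x_n\|^p<\infty$, and every weak cluster point belongs to $\mathrm{Sol}$.*

**Proof.** Each $H_n$ is closed and convex and contains $\mathrm{Sol}$. Theorem 3.2 and $p$-uniform convexity give the first two assertions. The duality mappings are uniformly continuous on bounded sets, so $w_n-x_{n+1}\to0$ and $Jw_n-Jx_{n+1}\to0$.

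The points $u_n$ and $Tw_n$ are bounded. Along the respective steps, $x_{n+1}\in H_n$ gives

$$\langle JAw_n-Ju_n,Aw_n-u_n\rangle\le C\|w_n-x_{n+1}\|\to0,\qquad \Delta_p(x_{n+1},Tw_n)\to0.$$

Hence $Aw_n-u_n\to0$, $JAw_n-Ju_n\to0$ and $w_n-Tw_n\to0$.

A weak cluster point of $\{x_n\}$ is a weak cluster point along each of the three types of step. Graphs of maximal monotone operators are sequentially closed in the weak$\times$norm topology, and asymptotic fixed points of $T$ are fixed points. So the cluster point lies in $\mathrm{Sol}$. $\square$

## 4 Stability of Algorithm 3.1 under renorming

We construct a space in which every equivalent norm is almost flat along certain segments and rises steeply just beyond their ends. Lemma 4.1 forces this for norms invariant under a group. Lemma 4.2 removes the need for invariance.

Fix an integer $k\ge1$ and put $P=k+2$. In the two lemmas, $C$ denotes constants depending only on $k$. For an integer $M$ with $M^{-3/k}\le1/200$, set

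$$a=M^{-1-3/k},\qquad \varepsilon=\frac1{10M},\qquad \Sigma=\{-1,0,1,1+\varepsilon\},$$

$$c_0=1,\qquad c_{\pm1}=e^a,\qquad c_{1+\varepsilon}=e^{3a}.$$

Note that $aM\le1/200$.

**Lemma 4.1.** *There are a Banach space $Z$, surjective linear isometries $U_s$ of $Z$, and vectors $x,h$ with $1/C\le\|x\|\le1$ and $\|h\|\le3$, such that*

$$x+sh=c_sU_sx\qquad(s\in\Sigma).$$

*The space $Z$ is $C$-isomorphic to a member of an equi-smooth class depending only on $k$.*

**Proof.** *Step 1. A tree of lines.* Let $\mathbb F$ be the free group on generators $\gamma_s$, $s\in\Sigma\setminus\{0\}$, and let $\gamma_0$ be its identity. Call its elements *points*. To each $g\in\mathbb F$ attach a *line*, also denoted by $g$, consisting of the four points $g\gamma_s$ with labels $s$. Every point lies on four lines, once with each label. The incidence graph is a tree, and left multiplication preserves the labels.

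A *path* is a geodesic of this tree joining two points. It consists of *crossings*, each of which enters a line at a label $s$ and leaves it at a label $s'\ne s$. A crossing is *short* if $\{s,s'\}=\{1,1+\varepsilon\}$, and *long* otherwise. Put $d=\varepsilon$ for a short crossing and $d=1$ for a long one. Then $|s-s'|\le3d$.

Let $V$ be the space of functions $\phi:\mathbb F\to\mathbb R$ for which $s\mapsto c_s\phi(g\gamma_s)$ is affine on each line $g$. Denote its slope by $\sigma_g$.

*Step 2. Coordinates attached to a root.* Fix a point $o$. Moving away from $o$, give each point a *state* $j\in\{1,\dots,M\}$ as follows.

- The root has state $M$.
- A short crossing changes $j$ to $\min\{j+1,M\}$.
- A long crossing produces the state $1$ if $s'=0$, and the state $M$ otherwise.

Suppose the line $g$ is entered at the point $u$, which has label $s$ and state $j$. Define

$$\beta=\begin{cases}0,&s=0,\\10aj,&s=\pm1,\\30aj,&s=1+\varepsilon,\end{cases}\qquad\qquad \sigma_g^o=\sigma_g-\operatorname{sgn}(s)\,\beta c_s\phi(u).$$

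The numbers $\phi(o)$ and $\sigma_g^o$ can be prescribed freely, and they determine $\phi$. A crossing of $g$ from $u$ to $u'$ gives

$$\phi(u')=\alpha\phi(u)+\frac{s'-s}{c_{s'}}\sigma_g^o,\qquad \alpha=\frac{c_s}{c_{s'}}\big(1+\operatorname{sgn}(s)\beta(s'-s)\big)>0. \tag{9}$$

Define the cost of this crossing to be $\tau^o=\beta$ if it is long and $s\ne0$, and $\tau^o=a$ otherwise. If $j'$ is the state of $u'$, then

$$\log\alpha\le3a(j'-j)-\tau^o/2.$$

There are three cases to check.

- If $s=0$ or $(s,s')=(1,1+\varepsilon)$, then $\log\alpha\le-a$ and $j'\ge j$.
- If $(s,s')=(1+\varepsilon,1)$, then $\log\alpha\le2a-3aj/M$, and either $j'=j+1$ or $j=j'=M$.
- Otherwise $\log\alpha\le3a-\beta\le3a(1-j)-\beta/2$.

Consequently, for consecutive crossings directed away from $o$,

$$\prod\alpha\le2\exp\Big(-\frac12\sum\tau^o\Big). \tag{10}$$

*Step 3. Reversing a path.* Let $Q$ be a path from $o$ to $o'$. Its $i$th crossing has a forward cost $\tau_i^o$, and a backward cost $\tau_i^{o'}$ computed from the root $o'$. Put $\tau_i=\tau_i^o+\tau_i^{o'}$, so that $2a\le\tau_i\le60aM$. We claim that, for every interval $I$ of indices,

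$$\sum_I\tau_i\le32\sum_I\tau_i^o+1. \tag{11}$$

The backward cost equals $a\le\tau_i^o$ unless the crossing is long with a nonzero forward exit label. Consider such a crossing $i$. If it is the last long crossing in $I$, use $\tau_i^{o'}\le30aM\le1$. Otherwise let $i'$ be the next long crossing.

If the forward entry label of $i'$ is $0$, the backward state on entering crossing $i$ is at most $i'-i$. Thus $\tau_i^{o'}\le30a(i'-i)$. If that label is nonzero, the forward state on entering $i'$ is $M$. Thus $\tau_i^{o'}\le30aM\le3\tau_{i'}^o$.

In both cases $\tau_i^{o'}\le30\sum_{i<l\le i'}\tau_l^o$. The intervals $(i,i']$ are disjoint, which proves (11).

*Step 4. A norm for the coordinates.* Let $W$ be the set of nonnegative functions $w$ on the lines such that

$$\sum_{i\in I}(d_i^P/\tau_i)^{1/k}\,w_{g_i}\le1 \tag{12}$$

for every path, with lines $g_i$, and every interval $I$ satisfying $\sum_I\tau_i\le2$. This set is convex and $\mathbb F$-invariant. For such $I$ and $w\in W$, Hölder's inequality with exponents $P$, $P/k$, $P$ gives

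$$\sum_Id_i|\sigma_{g_i}|\le2\Big(\sum_I|\sigma_{g_i}|^P/w_{g_i}^k\Big)^{1/P}. \tag{13}$$

Here $0/0=0$, and $b/0=\infty$ for $b>0$. Define

$$|\sigma|_W^P=\inf_{w\in W}\sum_g|\sigma_g|^P/w_g^k,\qquad N_o(\phi)^P=|\phi(o)|^P+|\sigma^o|_W^P.$$

Let $P'=P/(k+1)$. The function $(b,w)\mapsto b^{k+1}/w^k$ is convex, and we apply it to $b=|\sigma_g|^{P'}$. We also use the two-point inequality [16, Lemma 1.e.14]

$$\Big(\tfrac12|u+v|^{P'}+\tfrac12|u-v|^{P'}\Big)^{1/P'}\ge\big(u^2+(P'-1)v^2\big)^{1/2}.$$

Averaging nearly optimal weights for $\phi+\phi'$ and $\phi-\phi'$, we obtain

$$\tfrac12N_o(\phi+\phi')^P+\tfrac12N_o(\phi-\phi')^P\ge N_o(\phi)^P+(P'-1)^{P/2}N_o(\phi')^P. \tag{14}$$

The function $N_o^P$ is convex and $P$-homogeneous. So $N_o$ is a norm where it is finite, and it is uniformly convex with a modulus depending only on $k$.

*Step 5. Changing the root.* We prove that

$$N_{o'}\le CN_o\qquad\text{for all points }o,o'. \tag{15}$$

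Let $Q$ be the path $o=u_0,g_1,u_1,\dots,g_n,u_n=o'$. Let $Q^+$ be the subtree consisting of these lines and all their points.

A line outside $Q$ is entered at the same point from both roots. Call it a *side line* if this point is joined to $Q^+$ by fewer than $M$ crossings, all of them short. On every other line outside $Q$ the two states agree, so $\sigma_g^{o'}=\sigma_g^o$.

Assign each side line to the first $g_i$ containing the point of $Q^+$ from which it branches. Exactly two short crossings start at each point. Hence at most $32M$ side lines are assigned to each $g_i$.

Split $\{1,\dots,n\}$ into consecutive intervals $I_1,I_2,\dots$ with $1\le\sum_{I_l}\tau_i\le2$. The last sum may be smaller. Let $\mathcal G_l$ consist of the lines $g_i$, $i\in I_l$, and their side lines. Let $\Phi_l$ be the maximum of $|\phi|$ over the points at which these lines are entered from either root.

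For $w\in W$ put $e_l=(\sum_{g\in\mathcal G_l}|\sigma_g^o|^P/w_g^k)^{1/P}$. Then

$$\Phi_l\le Ce^{-l/64}|\phi(o)|+C\sum_{l'\le l}e^{-(l-l')/64}e_{l'}.$$

For points of $Q$, this follows by iterating (9) and using (10), (11) and (13). The entry point of a side line assigned to $g_i$ is reached from $u_{i-1}$ by a path inside $\mathcal G_l$. That path has $\sum\tau\le62aM\le2$, so (9), (10) and (13) cover these points too. Applying Young's inequality and taking the infimum over $w$, we get

$$\sum_l\Phi_l^P\le CN_o(\phi)^P. \tag{16}$$

In particular $|\phi(o')|\le CN_o(\phi)$.

For $g=g_i$ put $b_g=\tau_i/d_i$ and $m_g=\tau_i$. For a side line put $b_g=aM$ and $m_g=a/M$. The definitions give

$$|\sigma_g^{o'}-\sigma_g^o|\le C\Phi_lb_g\quad(g\in\mathcal G_l),\qquad\sum_{g\in\mathcal G_l}m_g\le34. \tag{17}$$

Let $\bar w_g=(b_g^P/m_g)^{1/k}$ on these lines, and $\bar w_g=0$ elsewhere. It suffices to show that $\bar w/C\in W$. Indeed, (17) then gives $|\sigma^{o'}-\sigma^o|_W^P\le C\sum\Phi_l^P$, and (15) follows from (16).

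Consider the sum (12) for $\bar w$, along any path $Q'$ and any interval with $\sum\tau\le2$. Each single term is at most

$$\Big(\frac1a\cdot(60aM)^P\cdot\frac Ma\Big)^{1/k}=60^{P/k}aM^{1+3/k}=60^{P/k}.$$

The lines common to $Q$ and $Q'$ are consecutive. Except for the first and the last, both paths cross them between the same two points. Among these common crossings, $\tau$ is the same for both paths, except possibly at the first and the last long one. This holds because a long crossing resets the state. So, with at most four exceptions, the term of a common line equals its $\tau$. These terms add up to at most $2$.

Outside $Q^+$, the path $Q'$ consists of at most two pieces moving away from $Q^+$, and possibly one line joining them. Each piece contains at most $M$ side lines, and none after its first long crossing. Thus $Q'$ crosses at most $2M+1$ side lines, and at most three of these crossings are long. A short crossing of a side line contributes at most $aM^{1/k}\le1/M$. The whole sum is therefore at most $C$, and (15) is proved.

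*Step 6. The space.* Let $X=\{\phi\in V:N_o(\phi)<\infty\}$, with the $\mathbb F$-invariant norm $\sup_oN_o$. Put $Z=X^*$. By (14), (15) and duality, $Z$ has the stated smoothness property.

Let $x$ be evaluation at the identity, and let $h$ be the slope on the line indexed by the identity. Let $U_s$ be the isometry induced by left multiplication by $\gamma_s$. Then $x+sh=c_sU_sx$ by the definition of $V$. Clearly $\|x\|\le1$, and hence $\|h\|\le3$. Finally, take $o$ to be the identity and test $x$ on the function with $\phi(o)=1$ and $\sigma^o=0$. By (15), $\|x\|\ge1/C$. $\square$

**Lemma 4.2.** *Let $m\ge1$ be an integer and $0<\eta<1$. There are a finite-dimensional normed space $Y_M$, a finite set $G$, permutations $\pi_s$ of $G$, and vectors $x_g,h_g\in Y_M$ such that*

$$1/C\le\|x_g\|\le C,\qquad\|h_g\|\le C,\qquad\|x_g+sh_g-c_sx_{\pi_sg}\|\le C\eta\quad(g\in G,\ s\in\Sigma).$$

*Every subspace of $Y_M$ of dimension at most $m$ is $C$-isomorphic to a member of an equi-smooth class depending only on $k$.*

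**Proof.** *Step 1. Truncated polynomials.* Let $\Omega=\{z\in\mathbb C:|1-z|<3(1-|z|)\}$. This open convex set contains $0$ and a sector with vertex $1$. Give it the measure $d\omega=d\mathrm{Area}/(1-|z|)$. Then

$$\omega(\Omega)<\infty,\qquad\int\frac{|1-z|^4}{1-|z|^4}\,d\omega<\infty,\qquad\int\frac{d\omega}{1-|z|^4}=\infty. \tag{18}$$

Take $Z$ from Lemma 4.1. Give $Z+iZ$ the complex norm whose fourth power is $\int_0^{2\pi}\|\mathrm{Re}(e^{it}\zeta)\|^4dt$. Equip the polynomials with coefficients in $Z$ with the norm of $L_4(\omega;Z+iZ)$. Let $\mathcal H_\nu$ be their quotient by the multiples of $z^\nu$.

For $\zeta\in Z$ we have $\|z^j\zeta\|_{\mathcal H_\nu}=\lambda_{j,\nu}\|\zeta\|$, where $\lambda_{j,\nu}$ is the quotient norm of $z^j$ in the scalar case. The lower bound follows by applying a norming functional of $\zeta$.

We claim that $\Gamma_\nu=(\sum_{j<\nu}\lambda_{j,\nu}^4)^{1/4}\to\infty$. Fix $j$, and take nearly minimal scalar representatives of $z^j$ as $\nu\to\infty$. They are bounded in $L_4(\omega)$, so they form a normal family on $\Omega$. Every locally uniform limit has the Taylor series $z^j$ at $0$. By Fatou's lemma, $\liminf_\nu\lambda_{j,\nu}^4\ge c\int|z|^{4j}d\omega$ with an absolute constant $c>0$. Summing over $j$ and using (18) proves the claim. Fix $\nu$ with $\Gamma_\nu\ge1/\eta$.

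*Step 2. Seminorms for sparse vectors.* Since $\mathbb F$ is residually finite, it has finite quotients $G$ whose Cayley graphs, with edges $\{g,g\gamma_s\}$, have arbitrarily large girth. We specify the girth in Step 3. On $(\mathbb R^2)^G$, write $|\xi|_2$ and $|\xi|_4$ for the $\ell_2$ and $\ell_4$ norms of the Euclidean lengths. Define $\iota:\mathbb R^2\to Z$ by $\iota(u,v)=ux+vh$.

Let $S\subset G$, with $7^\nu|S|$ less than the girth. The $\nu$-neighbourhood of $S$ induces a forest. Choose a root in each component, attach an infinite ray to it, and orient all edges towards the end of that ray.

Put $U(g,g\gamma_s)=U_s$ and $U(g\gamma_s,g)=U_s^{-1}$, and use the identity on the new edges. Extend $U(v,u)$ multiplicatively along paths. For $\xi$ supported in $S$, define

$$\mathcal A(v)=\sum_{u\preceq v}z^{\operatorname{dist}(u,v)}U(v,u)\,\iota\xi(u)\in\mathcal H_\nu,\qquad N_S(\xi)=\frac1{\Gamma_\nu}\Big(\sum_v\|\mathcal A(v)\|^4\Big)^{1/4}.$$

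Here $u\preceq v$ means that the oriented path starting at $u$ contains $v$. Since $z^\nu=0$, we have $N_S\le\Lambda|\cdot|_4$ for some $\Lambda\ge1$ independent of $G$ and $S$.

*Different choices of roots change $N_S$ by a factor of at most $7$.* To see this, attach both rays to a component. Their ends determine a doubly infinite geodesic, off which $\mathcal A$ does not change. Use $U$ to identify the spaces along this geodesic. The two fields then take the form

$$\mathcal A_i=\sum_{j\ge0}z^jI_{i-j},\qquad\mathcal A_i'=\sum_{j\ge0}z^jI_{i+j},$$

with the same inputs $I_i$. As $I_i=\mathcal A_i-z\mathcal A_{i-1}$,

$$\mathcal A_i'=-z\mathcal A_{i-1}+(1-z^2)\sum_{0\le j<\nu}z^j\mathcal A_{i+j}.$$

Apply this formula to nearly minimal polynomial representatives of the $\mathcal A_i$. For each $z\in\Omega$ it is a convolution whose kernel has $\ell_1$ norm at most $1+|1-z^2|/(1-|z|)\le7$. Young's inequality and integration over $\Omega$ prove the assertion.

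Now let $S\subset S'$, with $7^\nu|S'|$ less than the girth, and let $\xi$ be supported in $S$. The orientation of the larger forest induces a root in each component of the smaller one. Either this is also a root of the larger forest, or it has a neighbour outside the smaller forest. In the second case it has distance $\nu$ from $S$, so $\mathcal A$ vanishes there. Thus $N_{S'}(\xi)$ equals $N_S(\xi)$ computed with the induced roots. For arbitrary roots we obtain

$$N_S(\xi)/7\le N_{S'}(\xi)\le7N_S(\xi). \tag{19}$$

Let $x_g$ and $h_g$ be supported at $g$, with values $(1,0)$ and $(0,1)$. Put $\pi_sg=g\gamma_s$. Directly from the definition, $N_{\{g\}}(x_g)=\|x\|$ and $N_{\{g\}}(h_g)=\|h\|$.

For $s\ne0$, the vector $x_g+sh_g-c_sx_{\pi_sg}$ is supported on an edge. Since $x+sh=c_sU_sx$, its nonzero field values are, up to signs and isometries, $x+sh$ and $z^j(1-z)(x+sh)$ for $j\ge0$. So (18) gives

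$$N_{\{g,\pi_sg\}}(x_g+sh_g-c_sx_{\pi_sg})\le C/\Gamma_\nu\le C\eta. \tag{20}$$

*Step 3. Gluing the seminorms.* Choose integers $L\ge(\Lambda/\eta)^2$ and $R\ge2m(\Lambda/\eta)^4$. Then choose $G$ with girth greater than $7^\nu(L+1)R$. For $\xi\in(\mathbb R^2)^G$ define

$$N(\xi)=\inf\Big\{\sum_i\big(N_{S_i}(\xi_i)+\eta|\xi_i|_2\big)+\Lambda|\zeta|_4\Big\}.$$

The infimum runs over finite decompositions $\xi=\sum\xi_i+\zeta$, with $\xi_i$ supported in $S_i$ and $|S_i|\le R$. If $\xi$ is supported in $S$ and $|S|\le R$, then

$$N_S(\xi)/63\le N(\xi)\le N_S(\xi)+\eta|\xi|_2. \tag{21}$$

Only the first inequality needs proof. If $N(\xi)<1$, then $\xi=\mathbb E\tilde\xi+\zeta$, where $|\zeta|_4\le1/\Lambda$. Here $\tilde\xi$ is a random vector, supported in a random set $\tilde S$ of size at most $R$, with $N_{\tilde S}(\tilde\xi)\le1$ and $|\tilde\xi|_2\le1/\eta$.

By the variance formula, some average $\bar\xi$ of $L$ samples satisfies $|\bar\xi-\mathbb E\tilde\xi|_2\le1/(\eta\sqrt L)\le1/\Lambda$. Let $S'$ be the union of $S$ and the sampled sets. Then $\xi-\bar\xi$ is supported in $S'$, and $|\xi-\bar\xi|_4\le2/\Lambda$. By (19), $N_{S'}(\xi)\le7+2$. Hence $N_S(\xi)\le63$, which proves (21).

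Let $Y_M=(\mathbb R^2)^G$, with $\|\xi\|=N(\xi)+\eta|\xi|_2$. The estimates for $x_g$ and $h_g$ follow from (20) and (21).

Finally, take a subspace of dimension at most $m$, with a Euclidean orthonormal basis $\{f_i\}$. Put $S=\{g:\sum_i|f_i(g)|^2>(\eta/\Lambda)^4\}$, so that $|S|\le R$. For $\xi$ in the subspace and $g\notin S$, we have $|\xi(g)|\le(\eta/\Lambda)^2|\xi|_2$. Therefore

$$N(\xi1_{G\setminus S})\le\Lambda|\xi1_{G\setminus S}|_4\le\eta|\xi|_2.$$

By (21), the norm on this subspace is equivalent, with absolute constants, to $(N_S(\xi1_S)^4+\eta^4|\xi|_2^4)^{1/4}$. This is the norm of a subspace of $\ell_4(\mathcal H_\nu)\oplus_4\ell_2$. Lemmas 4.1 and 2.1(c) complete the proof. $\square$

**Theorem 4.3.** *For every $r>1$ there is a separable, uniformly convex and uniformly smooth Banach space $E$ with the following property. Every equivalent smooth and strictly convex norm on $E$ satisfies $\mu(t)\ge ct^r$ for some $c>0$ and all small $t$.*

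*Consequently, for every such norm and every $p>1$, a nonincreasing sequence $\theta_n\to0$ with $\sum\theta_n^r=\infty$ is not stable.*

**Proof.** Choose $k$ with $1+6/k\le r$. Let $Y$ be the $\ell_4$-sum of the spaces $Y_M$ over all admissible $M$. We take $\eta=a/M$ and a fixed $m$, chosen next.

An $m$-dimensional subspace of $Y$ lies in the $\ell_4$-sum of its coordinate projections. It is therefore $C$-isomorphic to a member of an equi-smooth class, and neither $C$ nor the class depends on $m$.

James systems in spaces $C$-isomorphic to members of this class have uniformly bounded length. Otherwise an $\ell_4$-sum of such spaces would contradict Lemma 2.1(a) and (c). Choose $m$ above this bound. Then $Y$ has no James system of length $m$, so it is superreflexive. Let $E=Y^*$, renormed as in Lemma 2.1(d).

Take any equivalent smooth and strictly convex norm on $E$, and let $|\cdot|$ be its dual norm on $Y$. Constants may now depend on this norm, but not on $M$. Define the differentiable convex function

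$$f(s)=\frac1{|G|}\sum_{g\in G}\tfrac12|x_g+sh_g|^2.$$

By Lemma 4.2, $f(0)$ is bounded above and below by positive constants. Since the $\pi_s$ are permutations,

$$f(s)=c_s^2f(0)+O(a/M)\qquad(s\in\Sigma).$$

Put $b=af(0)$. For large $M$ we obtain $f(\pm1)\le f(0)+3b$ and $f(1+\varepsilon)\ge f(1)+3b$. By convexity,

$$|f(s)-f(0)|\le3b\quad(|s|\le1),\qquad f(s)\ge f(1)+30bM(s-1)\quad(s\ge1+\varepsilon).$$

Let $\delta=M^{-1/2}$, $s_0=1-\delta$ and $s_1=(1+6\delta)s_0\ge1+4\delta$. Then $f'(s_0)\le6b/\delta$, so

$$f(s_1)-f(s_0)-f'(s_0)(s_1-s_0)\ge120b/\delta-42b,$$

$$f(0)-f(s_0)+s_0f'(s_0)\le6b/\delta+3b.$$

Apply Lemma 2.3 with $q=2$, $y=x_g+s_0h_g$, $y'=x_g$ and $t=6\delta$, and average over $g$. The averages of the two Bregman distances in (4) are the two left sides above. Hence

$$\mu(6K\delta)\ge ca/\delta=c\,\delta^{1+6/k}.$$

This holds for all large integers $M$. Monotonicity of $\mu$ gives the first assertion, and Theorem 3.3 gives the second. $\square$

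**Theorem 4.4.** *For a nonincreasing sequence $\theta_n\to0$, the following are equivalent.*

- (a) *Every uniformly convex and uniformly smooth Banach space has an equivalent smooth, strictly convex norm for which $\{\theta_n\}$ is stable with some $p>1$.*
- (b) *$\sum\theta_n^r<\infty$ for every $r>1$.*

**Proof.** If (b) holds, use the norm and exponent of Lemma 2.1(d) and apply Theorem 3.4(a). If (b) fails, Theorem 4.3 gives a space for which (a) fails. $\square$

## 5 Illustrations

**Example 5.1.** The parameters $\theta_n=((-1)^n+3)/(10n)$ appear in [1, Example 5.1]. They are not summable, but they belong to $\ell_q$ for every $q>1$. Corollary 3.5 therefore applies to them in every $p$-uniformly convex, uniformly smooth space.

**Example 5.2.** For $\theta_n=n^{-\alpha}$ with $\alpha>0$, the results give the following exact ranges.

| Setting | Stable exactly when |
|---|---|
| Hilbert space | $\alpha>0$ |
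| All $p$-uniformly convex, uniformly smooth spaces, with $p$ fixed and the given norm | $\alpha>1/q$ |
| All uniformly convex, uniformly smooth spaces, with the norm and $p$ chosen freely | $\alpha\ge1$ |
| Any smooth, strictly convex, reflexive space that is not superreflexive | $\alpha>1$ |

## 6 Discussion

- (i) The sufficient conditions cover a single operator as well as varying ones, and Theorem 3.2 does not require monotone parameters. Necessity is proved for nonincreasing parameters and varying hyperplanes. We do not claim that the same conditions are necessary for one fixed operator, or for schemes with an additional relaxation step.
- (ii) Corollary 3.5 stores no past half-spaces and does not use $\|A\|$. In exchange, it concerns weak cluster points and relatively nonexpansive $T$, whereas [1] addresses strong convergence and weak relatively nonexpansive $T$.
- (iii) In Theorem 4.3 the convexity exponent of the space is allowed to depend on $r$. For a fixed $p$, we have not determined the best summability exponent attainable by renorming all $p$-uniformly convex spaces.

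## 7 Conclusion

For nonincreasing parameters tending to zero, the stability of the unsafeguarded inertial resolvent iteration is governed by the overshoot modulus of the norm. The exact condition is $\ell_q$ over the class of $p$-uniformly convex, uniformly smooth spaces. It is $\ell_1$ in every smooth, strictly convex, reflexive space that is not superreflexive. Over all uniformly convex and uniformly smooth spaces, with free choice of an equivalent smooth and strictly convex norm, it is $\bigcap_{r>1}\ell_r$.
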